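# One Bridge Suffices for CF-Induction with Auxiliary Function Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-induction is complete for finding hypotheses from full clausal theories, but it selects a new bridge formula for each hypothesis and cannot bound the length of the clauses in it. Inoue (2004) asked whether a single bridge can serve all hypotheses. We show, for logic without equality, that it can once a fixed set of axioms for new function symbols is added. These axioms introduce no predicate and do not change which hypotheses are correct. If hypotheses are built from instances of $m$ non-ground atoms, then one bridge of at most $2^m+m(2m+9)$ characteristic clauses of length at most $\max(3,m)$ is sound and complete. It contains only instances of those atoms, in both signs. When its ground instances are used, subsumption suffices as the generalizer. For vocabularies given by $m$ predicates, the length bound is optimal and the number of clauses is optimal up to the additive term $m(2m+9)$. The bridge is explicit apart from at most $2^m$ ground clauses, which are enumerable but not computable in general. Without the added axioms a single bridge need not exist, and its existence is $\Sigma^0_3$-complete.

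**Keywords:** induction, inverse entailment, consequence finding, bridge formula, inductive bias

## 1. Introduction

Explanatory induction starts from a background theory $B$ and examples $E$. A hypothesis $H$ is *correct* if it is consistent with $B$ and

$$B\wedge H\models E. \tag{1}$$

Inverse entailment (Muggleton, 1995) reaches $H$ through a *bridge* $U$ such that

$$B\wedge\neg E\models U,\qquad H\models\neg U. \tag{2}$$

Muggleton's bridge consists of unit clauses. It is the same for all hypotheses, but it misses some of them (Yamamoto, 1997). CF-induction (Inoue, 2004) builds bridges from the characteristic clauses of $B\wedge\neg E$, and its main theorem says that every correct hypothesis is then obtained.

This completeness has three costs. The bridge is selected for each hypothesis from a possibly infinite set. The length of its clauses cannot be restricted. Finally, the generalizer must invert entailment. Yamamoto, Inoue, and Iwanuma (2012) removed the third cost by adding tautologies to the bridge. Whether, or when, the first can be removed is the open question of Inoue (2004, Section 7).

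The difficulty comes from the inductive bias. If any predicate may occur in a bridge, then $B\wedge\neg E$ is itself a single bridge. CF-induction, however, confines the bridge to a production field that reflects the vocabulary of hypotheses. For example, let

$$B_1=even(0)\wedge\big(even(x)\supset even(s^2(x))\big)\wedge\big(even(x)\wedge p(x)\supset g\big),\qquad E_1=g,$$

and let hypotheses mention only the predicate $p$. The consequences of $B_1\wedge\neg E_1$ about $p$ are axiomatized by the clauses $\neg p(s^{2n}(0))$, $n\ge 0$. By compactness, no finite set of these consequences serves all the correct hypotheses $p(s^{2n}(0))$.

In this paper, we remove the three costs together while keeping the bridge in the production field. We add to $B$ a theory $\Delta$ that depends only on the vocabulary. Like Skolem axioms, $\Delta$ can be satisfied in any interpretation by choosing the meaning of new function symbols. For hypotheses built from instances of $m$ non-ground atoms, we prove the following (Theorem 4.1).

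- One set of characteristic clauses of $B\wedge\Delta\wedge\neg E$ is a sound and complete bridge for all hypotheses.
- It has at most $2^m+m(2m+9)$ clauses, of length at most $\max(3,m)$, whatever $B$ and $E$ are.
- Every correct hypothesis subsumes the complement of finitely many ground instances of this bridge. No literals or tautologies have to be added to them.

We also prove lower bounds on the length and number of clauses, and show that the new function symbols cannot be dispensed with in general.

Section 2 fixes the terminology, and Section 3 reviews CF-induction and defines universal bridges. Section 4 presents the construction and the main theorem. Section 5 establishes its optimality and limits. Related work is discussed in Section 6, and Section 7 concludes. The appendix proves the main theorem.

## 2. Background

### 2.1. Inductive logic programming

We work in first-order logic without equality. A *clause* is a finite set of literals, read as a universally closed disjunction. Its *length* is the number of its literals. A *clausal theory* is a finite set of clauses, read as a conjunction. The theories $B$, $E$ and $H$ are written in a countable *base language* with infinitely many symbols of each kind.

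The complement $\neg E$ is the ground formula obtained by negating $E$ and replacing its variables with Skolem constants outside the base language. We write $T$ for $B\wedge\neg E$. Thus (1) holds iff $T\wedge H$ is unsatisfiable. For a bridge $U$, whose variables are existential in $\neg U$, the relation $H\models\neg U$ means that $U\wedge H$ is unsatisfiable.

A clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$. A theory subsumes another if each clause of the latter is subsumed by a clause of the former.

Let $S$ be a finite set of ground clauses. Choose one literal from each clause of $S$, and form the clause of their complements. The non-tautological clauses obtained in this way make up the *residue* $R(S)$ (Yamamoto & Fronhöfer, 2000). It is a conjunctive normal form (CNF) of $\neg S$.

A *bias* $\Pi$ is a set of $m\ge1$ atoms of the base language, called *patterns*, each containing a variable. We write a pattern as $p(\bar x)$, where $\bar x$ lists its distinct variables, and its instances as $p(\bar u)$.

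- A *$\Pi$-literal* is an instance of a pattern or the negation of one. The terms $\bar u$ may contain any function symbols.
- A *$\Pi$-theory* is a clausal theory of the base language consisting of $\Pi$-literals.
- $\Pi$ is a *predicate bias* if its patterns have the form $q(x_1,\dots,x_k)$, with distinct variables and $m$ different predicates $q$.

A propositional symbol $r$ can be admitted in hypotheses by writing it as $r(c)$ throughout, for a fixed constant $c$. Hence every finite set of hypothesis predicates is covered.

### 2.2. Consequence finding

The *production field* $\mathcal P_\Pi^k$ consists of the clauses of at most $k$ $\Pi$-literals. We write $C\sqsubseteq D$ if $C$ subsumes $D$ and is no longer than $D$, as in Loveland (1978). The *characteristic clauses* $Carc(\Sigma,\mathcal P)$ (Inoue, 1992) are here the $\sqsubseteq$-minimal non-tautological consequences of $\Sigma$ in a field $\mathcal P$. The set $NewCarc(\Sigma,F,\mathcal P)$ consists of those clauses of $Carc(\Sigma\wedge F,\mathcal P)$ that $\Sigma$ does not entail.

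**Lemma 2.1.** *For every non-tautological consequence $D$ of $\Sigma$ in $\mathcal P$, there is $C\in Carc(\Sigma,\mathcal P)$ with $C\sqsubseteq D$.*

**Proof:** A clause $C\sqsubseteq D$ is not a tautology. It has at most $|D|$ literals, each generalizing a literal of $D$. Up to renaming there are finitely many such clauses, so those that are consequences in $\mathcal P$ include a minimal one. □

*Example 2.1.* The length proviso in $\sqsubseteq$ is absent from Inoue (2004), but the completeness theorem of that paper needs it. (For related failures of first-order prime implicates, see Marquis, 1991.) Let $B$ consist of the transitivity of $e$ and the clause $e(x,x)\supset g$. Let $E=g$, so that $H=e(a,a)$ is correct. Let $I$ make $e$ always true and all other atoms false.

If a consequence $D$ of $T$ is false in $I$, then its negative literals contain a directed $e$-cycle, say of length $n$. Otherwise their transitive closure would give a model of $T$ falsifying $D$. Hence $D$ is properly subsumed by the consequence $\neg e(x_1,x_2)\vee\dots\vee\neg e(x_{2n},x_1)$. So $I$ satisfies $H$ and every consequence that is minimal under plain subsumption, and no bridge made from such consequences yields $H$.

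## 3. Bridges for inverse entailment

### 3.1. CF-induction

Given a field $\mathcal P$, CF-induction proceeds as follows (Inoue, 2004, Definition 4.1).

1. Compute $Carc(B\wedge\neg E,\mathcal P)$.
2. Select a finite set $CC(B,E)$ of instances of these clauses, which may contain variables. At least one must be an instance of a clause in $NewCarc(B,\neg E,\mathcal P)$.
3. Convert $\neg CC(B,E)$ into a CNF formula $F$.
4. Find $H$, consistent with $B$, such that $H\models F$.

Theorem 4.1 of that paper states that exactly the correct hypotheses arise, provided that $\mathcal P$ has no length restriction. The selection at Step 2 depends on $H$.

### 3.2. Universal bridges

**Definition 3.1.** Let $V$ be a clausal theory of $\Pi$-literals, with arbitrary function symbols.

- $V$ is *sound* for $B$ and $E$ if $H\models\neg V$ implies (1) for every $\Pi$-theory $H$.
- $V$ is a *universal bridge* if $H\models\neg V$ is equivalent to (1) for every $\Pi$-theory $H$.
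- $V$ is *plain* if $B\wedge\neg E\models V$.

The bridges of the original procedure are plain. We have seen that $B_1$ and $E_1$ have no plain universal bridge for $\Pi=\{p(x)\}$. The method of the next section has the following specification.

1. *Computation.* CF-induction is applied to $B\wedge\Delta$ and $E$ with the field $\mathcal P_\Pi^{\max(3,m)}$.
2. *Class.* $B$ and $E$ are full clausal theories, and $H$ is any $\Pi$-theory.
3. *Completeness.* The method is sound and complete with one fixed bridge.

## 4. Induction from a single bridge

If a pattern $p$ has a true instance and a false instance, then its instances can store truth values, and can therefore simulate every predicate outside the bias. We do not know in advance which pattern has this property. So we run one simulation for each pattern, using clauses that hold automatically when that pattern is constant. What remains are the at most $2^m$ cases in which all patterns are constant.

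### 4.1. The auxiliary theory

We introduce the following *auxiliary symbols*, none of which is in the base language:

- constants $\mathsf t,\mathsf f$, unary function symbols $\sim,\iota$, and binary function symbols $\sqcap,\sqcup$;
- for each predicate $q$ occurring in $B$, $E$ or $\Pi$, a function symbol $\hat q$ of the same arity;
- for each pattern $p(x_1,\dots,x_k)$, unary function symbols $g_{p,1},\dots,g_{p,k}$.

For a term $z$, we abbreviate

$$p[z]=p(g_{p,1}(z),\dots,g_{p,k}(z)).$$

A formula $\varphi$ built from literals, $\top$ and $\bot$ by $\wedge$ and $\vee$ is coded by a term $\ulcorner\varphi\urcorner$:

$$\ulcorner q(\bar u)\urcorner=\hat q(\bar u),\qquad \ulcorner\neg q(\bar u)\urcorner={\sim}\hat q(\bar u),\qquad \ulcorner\top\urcorner=\mathsf t,\qquad \ulcorner\bot\urcorner=\mathsf f,$$

$$\ulcorner\varphi\wedge\psi\urcorner=\ulcorner\varphi\urcorner\sqcap\ulcorner\psi\urcorner,\qquad \ulcorner\varphi\vee\psi\urcorner=\ulcorner\varphi\urcorner\sqcup\ulcorner\psi\urcorner.$$

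Coding commutes with substitution.

**Definition 4.1.** The theory $\Delta$ contains the following clauses for each pattern $p$. Here $\iota\bar x$ is the result of applying $\iota$ to each variable of $\bar x$.

- **(D1)** $p(\bar x)\supset p[\mathsf t]$ and $p[\mathsf f]\supset p(\bar x)$.
- **(D2)** $p(\bar x)\supset p(\iota\bar x)$ and $p(\iota\bar x)\supset p(\bar x)$.
- **(D3)** $p[x\sqcap y]\supset p[x]$, $\;p[x\sqcap y]\supset p[y]$, $\;p[x\sqcup y]\supset p[x]\vee p[y]$, and $p[x]\wedge p[{\sim}x]\supset p[\mathsf f]$.
- **(D4)** $p[\ulcorner L\urcorner]\supset L\vee p[\mathsf f]$, for each pattern $r$ and each $L\in\{r(\bar x),\neg r(\bar x)\}$.
- **(D5)** $p[x]\wedge p[y]\supset p[x\sqcap y]$, $\;p[x]\supset p[x\sqcup y]$, and $p[y]\supset p[x\sqcup y]$.
- **(D6)** $p[\mathsf t]\wedge L\supset p[\ulcorner L\urcorner]$, for each predicate $q$ of $B$ or $E$ and each $L\in\{q(\bar x),\neg q(\bar x)\}$.

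**Lemma 4.1.** *Every interpretation of the non-auxiliary symbols expands to a model of $\Delta$.*

**Proof:** Call a pattern *constant* if its truth value is the same under all variable assignments. Every clause listed for $p$ contains both a positive and a negative instance of $p$. So if $p$ is constant, its clauses hold however the auxiliary symbols are interpreted. This settles one-element domains.

Otherwise, interpret $\mathsf t$ and $\mathsf f$ as distinct elements, and $\iota$ as the identity. Interpret $\sqcap,\sqcup,\sim$ as the Boolean operations with values in $\{\mathsf t,\mathsf f\}$, regarding every element other than $\mathsf t$ as false. Let $\hat q(\bar d)$ be $\mathsf t$ if $q(\bar d)$ holds, and $\mathsf f$ otherwise.

For a non-constant $p$, let $(g_{p,1},\dots,g_{p,k})$ send $\mathsf t$ to a tuple satisfying $p$, and all other elements to a tuple falsifying it. Then $p[z]$ holds iff $z$ denotes $\mathsf t$, and $p[\ulcorner L\urcorner]$ holds iff $L$ does. Each of (D1)–(D6) follows immediately. □

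Consequently, a hypothesis in the base language is correct for $B$ and $E$ iff it is correct for $B\wedge\Delta$ and $E$.

### 4.2. The bridge

Let $\tau$ be the quantifier-free conjunction of $B$ and $\neg E$, written with binary connectives. Its universal closure is $T$.

An *assignment* is a partial map $\beta$ from $\Pi$ to $\{0,1\}$. It determines a theory of unit clauses and a ground clause:

$$H_\beta=\bigwedge_{\beta(p)=1}\forall\bar x\,p(\bar x)\;\wedge\bigwedge_{\beta(p)=0}\forall\bar x\,\neg p(\bar x),\qquad K_\beta=\bigvee_{\beta(p)=1}\neg p[\mathsf f]\;\vee\bigvee_{\beta(p)=0}p[\mathsf t].$$

We call $\beta$ *sufficient* if $B\wedge H_\beta\models E$. A *cover* is a set $\mathcal K$ of sufficient assignments such that every total sufficient assignment extends a member of $\mathcal K$. The total sufficient assignments themselves form a cover with at most $2^m$ members.

**Definition 4.2.** For a cover $\mathcal K$, the theory $U_{\mathcal K}$ consists of (D1)–(D4), the clauses $K_\beta$ for $\beta\in\mathcal K$, and the clause

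$$p[\mathsf t]\supset p[\ulcorner\tau\urcorner] \tag{3}$$

for each pattern $p$.

Thus $U_{\mathcal K}$ has at most $|\mathcal K|+m(2m+9)$ clauses. None is a tautology, and all consist of $\Pi$-literals. Apart from the $K_\beta$, they have length at most three.

### 4.3. An example

*Example 4.1.* Consider $B_1$, $E_1$ and $\Pi=\{p(x)\}$. The only sufficient assignment is $p\mapsto1$. So $U_{\mathcal K}$ has twelve clauses, one of which is $\neg p[\mathsf f]$.

Take $H=p(s^2(0))$. By (D1), $H$ gives $p[\mathsf t]$, and so (3) gives all instances of $p[\ulcorner\tau\urcorner]$. Using (D3) and $\neg p[\mathsf f]$, we obtain in turn

$$p[\ulcorner even(0)\urcorner],\quad p[\ulcorner even(s^2(0))\urcorner],\quad p[\ulcorner\neg g\urcorner],\quad p[\ulcorner\neg p(s^2(0))\urcorner].$$

Then (D4) yields $\neg p(s^2(0))$, so $H\models\neg U_{\mathcal K}$. The same twelve clauses serve every hypothesis $p(s^{2n}(0))$.

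### 4.4. Completeness

**Theorem 4.1.** *Let $B$ and $E$ be clausal theories without equality, and let $\Pi$ be a bias with $m$ patterns. There is a set*

$$U\subseteq Carc\big(B\wedge\Delta\wedge\neg E,\ \mathcal P_\Pi^{\max(3,m)}\big)$$

*of at most $2^m+m(2m+9)$ clauses such that, for every $\Pi$-theory $H$, the following are equivalent:*

- *(a) $B\wedge H\models E$;*
- *(b) $H\models\neg U$;*
- *(c) $H$ subsumes $R(S)$ for some finite set $S$ of ground instances of clauses of $U$.*

*More precisely, for any cover $\mathcal K$, one can obtain $U$ by replacing each $C\in U_{\mathcal K}$ with a characteristic clause $C^*\sqsubseteq C$. The equivalence also holds for $U_{\mathcal K}$ itself.*

**Proof:** See the appendix. □

**Corollary 4.1.** *Apply CF-induction to $B\wedge\Delta$ and $E$ with the field $\mathcal P_\Pi^{\max(3,m)}$. A $\Pi$-theory is correct for $B$ and $E$ iff it is derived with the fixed bridge $U$. It is also correct iff it is derived from a set of ground instances of $U$ with subsumption as the only generalizer.*

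**Proof:** By Lemma 4.1, the consistency test at Step 4 is unaffected by $\Delta$. It remains to check the requirement on $NewCarc$ at Step 2. If $H$ is correct, then $B\wedge\Delta\wedge H$ is satisfiable, whereas $U\wedge H$ and $S\wedge H$ are not. Hence some clause of $U$, and some clause of $S$, is not entailed by $B\wedge\Delta$. Such a clause is an instance of a clause in $NewCarc(B\wedge\Delta,\neg E,\mathcal P_\Pi^{\max(3,m)})$. □

The instances in (c) need not be chosen either. If $S\subseteq S'$, then $R(S)$ subsumes $R(S')$. So let $S_n$ consist of the first $n$ ground instances of $U$ in any fixed enumeration. Then (a) holds iff $H$ subsumes $R(S_n)$ for all large $n$.

### 4.5. Size and computation

For a fixed bias, $U$ has a bounded number of clauses of bounded length. Each of its literals generalizes a literal of $U_{\mathcal K}$. Hence both $U$ and the CNF of $\neg U$ have size linear in that of $B$ and $E$.

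The number of instances in (c) is also controlled. Suppose that $k$ ground instances of $\tau$ contradict a set of ground instances of $H$ containing $a$ distinct atoms. Let $\ell$ count the occurrences of literals, $\top$, $\bot$ and binary connectives in $\tau$. The proof of Theorem 4.1 gives

$$|S|\le|\mathcal K|+(2m+4)a+mk(2\ell+1). \tag{4}$$

This can be exponentially smaller than every bridge available to the original procedure.

*Example 4.2.* Let $\Pi=\{p(x)\}$ and

$$B=\bigwedge_{i=1}^n\big((p(a_i)\supset q_i)\wedge(p(b_i)\supset q_i)\big),\qquad E=\bigwedge_{i=1}^n q_i,\qquad H=\bigwedge_{i=1}^n\big(p(a_i)\vee p(b_i)\big).$$

Here $U$ has at most twelve clauses, and (4) gives $|S|=O(n)$. In contrast, every plain $V$ with $H\models\neg V$ has at least $2^n$ clauses of length at least $n$.

To see this, let $X$ contain exactly one of $p(a_i),p(b_i)$ for each $i$. The Herbrand interpretation $X$ satisfies $H$, so it falsifies an instance of some $C\in V$. In particular, $C$ is not a tautology.

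Suppose that for some $i$ the clause $C$ contains neither $\neg p(a_i)$ nor $\neg p(b_i)$. Replace its variables with distinct new constants. Make true exactly its negated atoms and the $q_j$ with $j\ne i$. This gives a model of $T$ falsifying $C$, which is impossible. Hence $C$ contains one of the two literals for every $i$, necessarily the one whose atom is in $X$. So $C$ determines $X$.

Given a cover, $U_{\mathcal K}$ can be written down in polynomial time. A cover can be found in each of the following ways.

- If $T$ entails one instance of a pattern $p$ and the negation of another, then $p\mapsto0$ and $p\mapsto1$ form a cover. *All clauses of the bridge then have length at most three.* This happens, for instance, when $B$ contains a fact $p(a)$ and $E=p(b)$.
- If $B$, $E$ and $\Pi$ are function-free, then sufficiency is decidable by grounding.
- In general, the total sufficient assignments can be enumerated by a theorem prover. Every intermediate bridge is sound by Section A.1, and after at most $2^m$ additions the bridge is universal.

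In the last case, one cannot in general recognize the final addition (Proposition 5.1).

## 5. Optimality and limits

Throughout this section, $\Pi$ is a predicate bias. We write $p\langle u\rangle$ for $p(u,\dots,u)$. The lower bounds concern all sound bridges in the sense of Definition 3.1, however they are constructed.

### 5.1. Length and number of clauses

**Theorem 5.1.** *Let $\Pi$ be a predicate bias with $m$ predicates.*

1. *If $B$ and $E$ have a universal bridge with $N$ clauses of length at most $k$, then $U$ in Theorem 4.1 can be chosen with at most $N+m(2m+9)$ clauses of length at most $\max(3,k)$.*
2. *For some $B$ and $E$, every universal bridge has at least $2^m$ clauses.*
3. *For some $B$, $E$ and correct $\Pi$-theory $H$, every sound $V$ with $H\models\neg V$ has a clause of length at least $\max(3,m)$.*

**Proof:** Let $V$ be sound, and let $\alpha$ be a total assignment with $H_\alpha\models\neg V$. The one-element model of $H_\alpha$ falsifies some $C\in V$. Every literal of $C$ has the sign opposite to that prescribed by $\alpha$. So the restriction $\beta_C$ of $\alpha$ to the predicates of $C$ is determined by $C$ alone. Since $H_{\beta_C}\models\neg V$, soundness makes $\beta_C$ sufficient.

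If $V$ is universal, this applies to every total sufficient $\alpha$. The assignments $\beta_C$ then form a cover with at most $N$ members, each defined on at most $k$ predicates. This proves (1).

Next let $B$ be empty and $E=\bigwedge_{p\in\Pi}(p\langle a\rangle\supset p\langle b\rangle)$. The sufficient assignments are exactly the total ones, and every $H_\alpha$ is correct. The only cover has $2^m$ members, which proves (2). Moreover, for any one $\alpha$, the clause $C$ above must mention all $m$ predicates. This proves (3) for $m\ge3$.

For $m<3$, let $B$ be empty and $H=E=p\langle a\rangle\wedge p\langle b\rangle\wedge p\langle c\rangle$. Suppose that $V$ is sound and its clauses have length at most two. For each pair of the three facts, $V$ has a Herbrand model satisfying that pair. Take these three models over a common universe, and form their atomwise majority. It satisfies $H$. It also satisfies each ground instance of $V$, because one of the at most two literals of that instance holds in two of the models. So $H\not\models\neg V$. □

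### 5.2. Effectiveness, variables and signs

**Proposition 5.1.** *Fix a predicate bias $\Pi$.*

1. *No algorithm computes a universal bridge from arbitrary $B$ and $E$.*
2. *Some $B$ and $E$ have no ground universal bridge.*
3. *Let $\mathbf L$ be obtained from the $\Pi$-literals by forbidding one sign of each of one or more predicates. For some $B$ and $E$, no sound $V$ over $\mathbf L$ satisfies $H\models\neg V$ for all correct $\Pi$-theories $H$ made of complements of literals in $\mathbf L$.*

**Proof:** (1) Let $\Sigma$ be a clausal theory whose predicates are outside $\Pi$ and differ from the proposition $g$. Put $B=\{C\vee g\mid C\in\Sigma\}$ and $E=g$. Let $H$ assert that all predicates of $\Pi$ are always true. Then (1) of Section 1 holds iff $\Sigma$ is unsatisfiable, which is undecidable. But $H\models\neg V$ holds iff $V$ has a clause without positive literals, which is decidable.

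(2) Let $B=(p\langle x\rangle\supset g)$ and $E=g$. Let $V$ be a ground universal bridge, and $c$ a constant not in $V$. Then $V\wedge p\langle c\rangle$ is unsatisfiable, so $V$ itself is unsatisfiable. This contradicts soundness for the empty hypothesis.

(3) Let $p$ have only one sign in $\mathbf L$. By symmetry, assume that it is negative. Use $B_1$ and $E_1$, with $p\langle x\rangle$ in place of $p(x)$ and with $even$ and $g$ outside $\Pi$. For each other predicate of $\Pi$, choose a most general literal whose complement is in $\mathbf L$. Let $J$ be the set of these unit clauses. Then $H_n=J\wedge p\langle s^n(0)\rangle$ is correct for even $n$, and does not explain $E_1$ for odd $n$.

Suppose that $V$ exists, and take an even $n$ exceeding the depth of all its terms. Consider the Herbrand model of $J$ in which $p$ holds only of $\langle s^n(0)\rangle$. It falsifies a ground instance $C\sigma$ of a clause of $V$. All $p$-literals of $C$ are negative, and their arguments have the form $s^j(x)$ with $x$ a variable.

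Define $x\sigma'=s(x\sigma)$ for every variable $x$. All $p$-literals of $C\sigma'$ equal $\neg p\langle s^{n+1}(0)\rangle$, and its other literals contradict $J$. So $H_{n+1}\models\neg V$, contrary to soundness. □

Hypotheses with sign restrictions are still $\Pi$-theories, so Theorem 4.1 applies to them. Part (3) says only that their bridge may need both signs.

### 5.3. The role of the auxiliary symbols

We use three standard results. Let $W_i$ be the $i$-th recursively enumerable set.

- From $i$ one can compute a definite program $Q_i$, whose only function symbols are $0$ and $s$, such that $Q_i\models w(s^n(0))$ iff $n\in W_i$. Its predicates have positive arity, and $w$ occurs in no clause body. This follows from the representability of partial recursive functions by definite programs (Lloyd, 1987).
- Satisfiability is decidable for equality-free sentences whose predicate and function symbols have arity at most one (Börger, Grädel, & Gurevich, 1997).
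- The set $\{i\mid W_i\text{ is cofinite}\}$ is $\Sigma^0_3$-complete (Soare, 1987).

**Proposition 5.2.** *There is always a universal bridge whose symbols outside the base language are constants and one binary function symbol. For $\Pi=\{p(x)\}$, there are $B$ and $E$ with function symbols of arity at most one such that every universal bridge contains a function symbol of arity at least two.*

**Proof:** In $U_{\mathcal K}$, recursively replace each term $h(u_1,\dots,u_k)$, where $h$ is auxiliary and $k\ge1$, with $(\cdots(c_h\circ u_1)\cdots)\circ u_k$. Here $\circ$ and the constants $c_h$ are new. Call the result $V$.

If (1) holds, the appendix gives an unsatisfiable ground set $S\cup G$. The replacement is a map on atoms that fixes $G$ and sends $S$ to instances of $V$. So $H\models\neg V$.

If (1) fails, then $T\wedge H$ has an infinite model, since equality is absent. Expand it to a model of $\Delta$, which satisfies $U_{\mathcal K}$ by Section A.1. Choose pairwise distinct elements $e(h,\bar d)$ for all auxiliary $h$ and all tuples $\bar d$ shorter than the arity of $h$. Interpret $c_h$ as $e(h)$. Let $e(h,\bar d)\circ d$ be $e(h,\bar d,d)$ when this is defined, and $h(\bar d,d)$ otherwise. Extend $\circ$ arbitrarily. The replaced terms keep their values, so $V\wedge H$ is satisfiable.

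For the second claim, take an undecidable $W_i$. Put $B=Q_i\wedge(w(x)\wedge p(x)\supset g)$ and $E=g$. If $V$ is universal, then $V\wedge p(s^n(0))$ is unsatisfiable iff $n\in W_i$. If all function symbols of $V$ had arity at most one, this would decide $W_i$. □

Finally, we consider Inoue's question with no change to the procedure. By Lemma 2.1, a single bridge of characteristic clauses of $B\wedge\neg E$, of unrestricted length, exists iff there is a plain universal bridge.

**Theorem 5.2.** *Deciding whether given $B$, $E$ and predicate bias $\Pi$ have a plain universal bridge is $\Sigma^0_3$-complete.*

**Proof:** The property says that there is $V$ with $T\models V$ such that, for all $H$, if $T\wedge H$ is unsatisfiable then so is $V\wedge H$. This is $\Sigma^0_3$.

For hardness, let $\Pi$ consist of the predicates of $Q_i$. Put

$$\Sigma=Q_i\wedge nat(0)\wedge(nat(x)\supset nat(s(x)))\wedge(nat(x)\supset w(x)),$$

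with $nat$ new, and let $B=\{C\vee g\mid C\in\Sigma\}$ and $E=g$. Then $T$ is equivalent to $\Sigma\wedge\neg g$. Let $\Gamma=Q_i\cup\{w(s^n(0))\mid n\ge0\}$. We have $T\models\Gamma$. Conversely, any model of $\Gamma$ becomes a model of $T$ if we make $g$ false and interpret $nat$ as the set of values of numerals. So $T$ and $\Gamma$ have the same consequences over the predicates of $\Pi$.

If $W_i$ is cofinite, then $\Gamma$ is equivalent to a finite subset of itself. That subset is a plain universal bridge.

Conversely, let $V$ be a plain universal bridge. By compactness, $Q_i\cup\{w(s^n(0))\mid n<N\}$ entails $V$ for some $N$. Each $\neg w(s^n(0))$ is a correct hypothesis, so $V\models w(s^n(0))$ for all $n$. Since $w$ occurs in no body of $Q_i$, it follows that $n\in W_i$ for all $n\ge N$. □

## 6. Related work

### 6.1. Complete forms of inverse entailment

Yamamoto and Fronhöfer (2000) introduced residues of sets of ground instances of $B\wedge\neg E$. Yamamoto, Ray, and Inoue (2008) reduced the generalizers of CF-induction to one deductive and one inductive operator. The closest result is that of Yamamoto, Inoue, and Iwanuma (2012), who showed that inverse subsumption is complete once tautologies are added to a ground bridge. Our clauses (D2), and the last step of Lemma A.1, adapt their idea. Those clauses play the part of the tautologies without being tautologies.

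In these methods the bridge is selected for the hypothesis. They do not provide one finite set of clauses in a biased production field that serves all hypotheses, nor a bound on clause length in that field. Examples 4.1 and 4.2 show that plain bridges cannot provide either.

### 6.2. Definitions and new symbols

Naming subformulas to obtain short clauses goes back to Tseitin (1968), and its one-directional form to Plaisted and Greenbaum (1986). Kleene (1952) and Craig and Vaught (1958) obtain finite axiomatizations by adding predicates. These techniques use new predicates, which a production field excludes.

Coding formulas as terms is familiar from meta-interpreters, and replacing predicates by characteristic functions is standard when equality is available. Avigad (2003) uses two distinct elements as truth values to eliminate definitions. Baaz and Leitsch (1992) introduce function symbols to shorten resolution proofs. The majority argument in Theorem 5.1 is the classical closure property of binary clauses (Schaefer, 1978).

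Our construction combines these devices in a setting where neither equality nor any non-constant predicate can be assumed. Its additional ingredients are the simulations that become vacuous on constant patterns, and the clauses $K_\beta$. Theorem 5.1 shows that the cost of the latter is unavoidable.

## 7. Conclusion and future work

We have answered the single-bridge question for CF-induction over equality-free clausal theories and biases given by finitely many non-ground atoms.

- With the auxiliary theory $\Delta$, one bridge of short characteristic clauses is always sound and complete, and subsumption suffices on its ground instances.
- For predicate biases, the length $\max(3,m)$ is optimal in the worst case. For every $B$ and $E$, the number of clauses is optimal up to $m(2m+9)$.
- Without $\Delta$, the existence of a single bridge is $\Sigma^0_3$-complete.

These are logical results, and we make no claim about running times. The generalizer must still search, residues of many instances can be large, and consistency with $B$ must still be tested. It would be useful to reduce the additive term, and to find out whether a Horn problem always has a Horn universal bridge.

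## Appendix A. Proof of Theorem 4.1

Fix a cover $\mathcal K$.

### A.1. Soundness

We first show that $T\wedge\Delta\models U_{\mathcal K}$. The clauses (D1)–(D4) belong to $\Delta$.

For every subformula $\varphi$ of $\tau$ and every pattern $p$, the theory $\Delta$ entails

$$p[\mathsf t]\wedge\varphi\supset p[\ulcorner\varphi\urcorner].$$

This is proved by induction on $\varphi$. It is (D6) for literals, it is trivial for $\top$ and $\bot$, and (D5) gives the induction steps. Taking $\varphi=\tau$, we see that $T\wedge\Delta$ entails (3).

If a model of $\Delta$ falsifies $K_\beta$, then it satisfies $H_\beta$ by (D1). When $\beta$ is sufficient, such a model cannot satisfy $T$. So $T\wedge\Delta\models K_\beta$ for every sufficient $\beta$.

Thus every $C\in U_{\mathcal K}$ is a non-tautological consequence of $T\wedge\Delta$ in $\mathcal P_\Pi^{\max(3,m)}$. Lemma 2.1 provides a characteristic clause $C^*\sqsubseteq C$. Let $U$ consist of one such $C^*$ for each $C$. For the cover of total sufficient assignments, $|U|\le2^m+m(2m+9)$.

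The next two arguments apply to both $U$ and $U_{\mathcal K}$.

*(c) implies (b).* If $H$ subsumes $R(S)$, then $H\models\neg S$. Since $U\models S$, we get $H\models\neg U$.

*(b) implies (a).* If (a) fails, then $T\wedge H$ has a model. By Lemma 4.1, it expands to a model of $\Delta$, and hence of $U$. So (b) fails.

### A.2. Completeness

Assume (a). By Herbrand's theorem, there are a finite set $G$ of ground instances of clauses of $H$ and ground instances $\tau_1,\dots,\tau_k$ of $\tau$ such that

$$G\wedge\tau_1\wedge\dots\wedge\tau_k\ \text{ is unsatisfiable.} \tag{5}$$

We may take these instances to contain no auxiliary symbols. Let $\mathcal A$ be the set of atoms of $G$. For each $A\in\mathcal A$, fix a pattern $r$ and terms $\bar u$ with $A=r(\bar u)$.

Let $S$ consist of the following ground instances of $U_{\mathcal K}$.

1. The clauses $K_\beta$ for $\beta\in\mathcal K$.
2. For each $A=r(\bar u)\in\mathcal A$, the instances at $\bar u$ of (D1) and (D2) for $r$. In addition, for each pattern $p$ and each $L\in\{A,\neg A\}$, the instance $p[\ulcorner L\urcorner]\supset L\vee p[\mathsf f]$ of (D4).
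3. For each pattern $p$ and each $j$, the clause $p[\mathsf t]\supset p[\ulcorner\tau_j\urcorner]$, and these instances of (D3):
   - for each subformula $\varphi\wedge\psi$ or $\varphi\vee\psi$ of $\tau_j$, the clauses for that connective with $x=\ulcorner\varphi\urcorner$ and $y=\ulcorner\psi\urcorner$;
   - for each negative literal $\neg A$ of $\tau_j$, the last clause with $x=\ulcorner A\urcorner$.

Counting these clauses gives (4).

**Lemma A.1.** *$S\cup G$ is unsatisfiable, and every clause of $R(S)$ contains a clause of $G$.*

**Proof:** Suppose that a truth valuation $v$ of the ground atoms satisfies $S\cup G$.

*Case 1: some pattern $p$ has $v(p[\mathsf t])=1$ and $v(p[\mathsf f])=0$.* Define a valuation $v'$ of the atoms in (5) by

$$v'(A)=\begin{cases}v(A)&\text{if }A\in\mathcal A,\\ v(p[\ulcorner A\urcorner])&\text{otherwise.}\end{cases}$$

Then $v'$ satisfies $G$. We claim that, for every subformula $\varphi$ of any $\tau_j$, if $v(p[\ulcorner\varphi\urcorner])=1$ then $v'$ satisfies $\varphi$. We use induction, treating literals as base cases.

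- For a literal whose atom is in $\mathcal A$, use the instance of (D4) and $v(p[\mathsf f])=0$.
- For an atom $A\notin\mathcal A$, the claim is the definition of $v'$.
- For $\neg A$ with $A\notin\mathcal A$, the last clause of (D3) gives $v(p[\ulcorner A\urcorner])=0$, so $v'(A)=0$.
- For $\top$ the conclusion is true, and for $\bot$ the premise is false.
- For conjunctions and disjunctions, use the first three clauses of (D3) and the induction hypothesis.

Since $v(p[\mathsf t])=1$, we have $v(p[\ulcorner\tau_j\urcorner])=1$ for every $j$. So $v'$ satisfies every $\tau_j$, contradicting (5).

*Case 2: $v(p[\mathsf t])\le v(p[\mathsf f])$ for every pattern $p$.* Define the total assignment $\alpha(p)=v(p[\mathsf f])$. If $\alpha$ extends $\beta$, then every literal of $K_\beta$ is false under $v$. Hence $\alpha$ extends no member of $\mathcal K$. Since $\mathcal K$ is a cover, $\alpha$ is not sufficient, and $T\wedge H_\alpha$ has a model $M$.

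For $A=r(\bar u)\in\mathcal A$, the instances of (D1) give

$$v(r[\mathsf f])\le v(A)\le v(r[\mathsf t])\le v(r[\mathsf f]).$$

So $v(A)=\alpha(r)$, which is also the truth value of $A$ in $M$. Therefore $M$ satisfies $G$. It satisfies every $\tau_j$ as well, again contradicting (5).

This proves the first assertion. For the second, let $D\in R(S)$, and let $X$ be the set of complements of the literals of $D$. Then $X$ is consistent and meets every clause of $S$.

For $A=r(\bar u)\in\mathcal A$, put $A'=r(\iota\bar u)$. By (D2), $S$ contains $\neg A\vee A'$ and $\neg A'\vee A$. If $X$ contained neither $A$ nor $\neg A$, it would contain both $A'$ and $\neg A'$. So $X$ decides every atom of $\mathcal A$.

Extend $X$ to a valuation. It satisfies $S$, so it falsifies some $C\in G$. As $X$ decides all atoms of $C$, it contains the complement of every literal of $C$. Hence $C\subseteq D$. □

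By Lemma A.1, $H$ subsumes $R(S)$. This is (c) for $U_{\mathcal K}$.

To obtain (c) for $U$, replace each clause $C\sigma\in S$ with a ground instance of $C^*$ contained in $C\sigma$. Call the result $S^*$, so that $|S^*|\le|S|$. A choice of one literal from each clause of $S^*$ induces a choice from each clause of $S$ with the same set of chosen literals. Thus $R(S^*)\subseteq R(S)$, and $H$ subsumes $R(S^*)$. This completes the proof of Theorem 4.1. □
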